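# WHICH CONDITIONAL TRADES ARE TRACTABLE? EXACT Φ-REGRET AND A NON-UNIFORM EQUIVALENCE WITH ONLINE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient Φ-regret minimizers are usually built from an online learner for the transformations in Φ. It has been unclear whether such a learner is needed, because a transformation sees only the decision maker's own action. We prove that it is needed for a natural extension of conditional trades in Online Submodular Maximization (OSM). A *guarded trade* replaces one item by another when a hypothesis from a class $\mathcal H$ accepts a feature of the current set. For non-uniform algorithms with oracle access to an arbitrary fixed feature map, exact regret against guarded trades can be minimized efficiently at a polynomial rate if and only if $\mathcal H$ has an efficient agnostic online learner. We also prove hardness without feature maps. If weak pseudorandom functions of logarithmic locality exist, no efficient learner attains a polynomial rate against the rules "replace $a$ by $b$ whenever the set contains $P$" with $|P|=O(\log n)$. An inefficient learner has regret $O(\sqrt T\log n)$ against the same rules.

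## 1 INTRODUCTION

In online submodular maximization, a learner repeatedly selects a set $S_t$ of $k$ out of $n$ items and then observes a monotone submodular reward $f_t$. Anonymous (2026) proposed evaluating it against a class Φ of transformations of its own decisions, through the quantity

$$\alpha\max_{\phi\in\Phi}\sum_{t=1}^T f_t(\phi(S_t))-\sum_{t=1}^T f_t(S_t). \tag{1}$$

Their motivating example is the *conditional trade*, which replaces $a$ by $b$ when $a$ is selected and $b$ is not. They bound (1) for certain affine and quadratic classes with $\alpha<1-1/e$, and ask how much richer Φ can be while remaining tractable.

For trades, the informative case is $\alpha=1$, which we call *exact* regret. For example, if rewards are additive with item values in $[1,2]$, a trade multiplies the reward by at most $1+1/k$. Every sequence of decisions then makes (1) nonpositive for all $\alpha\le k/(k+1)$.

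We therefore study exact regret, and we let the condition that triggers a trade become more expressive. A learner might wish never to regret

i) replacing $a$ by $b$ whenever its set contains a given bundle of other items; or

ii) replacing $a$ by $b$ whenever a classifier accepts some feature of its set.

These classes are statistically easy, since the logarithm of their size is polynomial. Following Gordon et al. (2008), they are also computationally easy if the conditions can be learned online. But one could hope to do better. In online learning an adversary supplies the examples, whereas here the examples are the learner's own decisions. The learner may repeat them, or avoid those on which a condition is hard to predict. Modern swap-regret algorithms use this freedom to compete with *all* transformations, a class far too large to learn (Dagan et al., 2024; Peng & Rubinstein, 2024).

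In this paper, we show that this freedom does not help at polynomial rates, that is, for regret $\mathrm{poly}\cdot T^{1-c}$.

- **A characterization for (ii).** For non-uniform algorithms with oracle access to arbitrary fixed features, exact regret is tractable if and only if the classifiers are efficiently learnable in the agnostic online model (Theorem 6.3). The algorithm handles all monotone submodular rewards and keeps the static ratio $1-1/e$.
- **Hardness for (i).** Bundles of constant size are tractable. If weak pseudorandom functions of locality $r(n)=O(\log n)$ exist, bundles of size $r(n)+2$ are not. For conditions computed by linear-size circuits, one-way functions suffice (Theorem 7.1). Both assumptions concern security against circuits.

The lower bounds use coverage rewards for which exact static regret is easy. They also hold for linear rewards over a product of simplices.

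## 2 RELATED WORK AND TECHNIQUES

**Algorithms for Φ-Regret.** The reduction of Gordon et al. (2008) uses a fixed-point routine and an online learner over Φ. Hazan & Kale (2007) showed that fixed points are necessary when the learner plays single points of a convex set. Randomized play removes this requirement (Zhang et al., 2024; Cai et al., 2024).

Efficient algorithms now exist for linear transformations (Daskalakis et al., 2025) and for transformations linear in a fixed feature map (Zhang et al., 2025), also with concave rewards (Anagnostides et al., 2026). Farina & Perdomo (2026) derive Φ-regret minimizers from online learners through multicalibration. Our algorithm combines ideas from this line of work. Our main contribution is the converse.

**Lower Bounds.** Swap regret admits no polynomial rate on large action sets (Dagan et al., 2024; Peng & Rubinstein, 2024; Daskalakis et al., 2024). These bounds are information-theoretic, so they cannot rule out polynomial rates when $\log|\Phi|$ is polynomial. Reductions from agnostic learning are known for sleeping experts (Kanade & Steinke, 2014), multicalibration (Hébert-Johnson et al., 2018), and calibration auditing (Gopalan et al., 2024). In each of these problems the examples are supplied from outside. We know of no earlier reduction from online learning to Φ-regret with a fixed action set and fixed transformations.

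**Techniques.** We borrow the tree of time scales from the swap-regret and calibration lower bounds (see also Peng, 2025), and random codewords from Daskalakis et al. (2024). The new step is to make the profitable deviations belong to a small prescribed class. We encrypt the codewords with examples that are hard to predict online. The right hypotheses can then read upcoming codewords from the learner's action, while the learner cannot.

To obtain such examples, we use boosting (Trevisan et al., 2009), relabeling by residuals (Kalai & Kanade, 2009), and sparse minimax strategies (Lipton & Young, 1994). Our second construction generates codewords along a tree, in the manner of Goldreich et al. (1986) and Naor & Reingold (1999).

## 3 PRELIMINARIES AND BACKGROUND

**Notation.** We write $[n]=\{1,\dots,n\}$. For $x,y\in\mathbb R^\lambda$, we use the normalized inner product $\langle x,y\rangle=\frac1\lambda\sum_q x_qy_q$. We set $\mathrm{sign}(0)=1$.

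### 3.1 Online Submodular Maximization

The action set is $\mathcal X=\{S\subseteq[n]:|S|=k\}$, with $n\ge2$. We require equality because the empty set never regrets a trade. The rewards $f_1,\dots,f_T:2^{[n]}\to[0,1]$ are fixed in advance. After playing $S_t$, the learner receives a value oracle for $f_t$.

We denote (1) with $\alpha=1$ by $\mathcal R^\Phi$. All our classes include the identity, so $\mathcal R^\Phi\ge0$. Taking the constant maps in (1) gives $\alpha$-*static regret*. For monotone submodular rewards, a polynomial-time learner achieves expected $(1-1/e)$-static regret $O(k\sqrt{T\log n})$ (Streeter & Golovin, 2008).

### 3.2 Agnostic Online Learning

A *hypothesis class* $\mathcal H=(\mathcal H_d)_{d\ge1}$ consists of nonempty sets of functions $\{0,1\}^d\to\{\pm1\}$ with $\log|\mathcal H_d|\le\mathrm{poly}(d)$. In round $t$, a *predictor* sees $z_t\in\{0,1\}^d$, deterministically outputs $p_t\in[-1,1]$, and then sees $y_t\in\{\pm1\}$. Its regret is the maximum, over all sequences and all $h\in\mathcal H_d$, of

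$$\sum_{t=1}^T\big(h(z_t)-p_t\big)y_t .$$

If $p_t$ is read as the mean of a random label, this is twice the usual excess number of mistakes.

### 3.3 Efficiency

Learners and predictors are *non-uniform*: they are families of circuits, with random bits and oracle gates in the case of learners. Reward values are rationals of polynomial bit length.

For a problem with size parameter $N$, an algorithm is *efficient* if, for some constants $C,c>0$, its size is at most $(2NT)^C$ and its expected regret is at most $(2N)^CT^{1-c}$. For predictors, $N=d$. Every polynomial-time algorithm with a polynomial rate is efficient in this sense.

## 4 GUARDED TRADES FOR ONLINE SUBMODULAR MAXIMIZATION

A *guard* is a condition on $S$. For distinct items $a,b$, the guarded trade $a\to b$ maps $S$ to $(S\setminus\{a\})\cup\{b\}$ if $a\in S$, $b\notin S$, and the guard holds. Otherwise it leaves $S$ unchanged.

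### 4.1 Bundle and Circuit Guards

The class $\Phi^{\rm bun}_r$ consists of the identity and all trades with a guard "$P\subseteq S$", where $|P|\le r$. On indicator vectors, such a trade is the polynomial map

$$x\mapsto x+x_a(1-x_b)\prod_{i\in P}x_i\cdot(\mathbf e_b-\mathbf e_a).$$

Taking $P=\emptyset$ gives the conditional trades of Anonymous (2026). The class $\Phi^{\rm cir}$ is defined in the same way, with guards computed by circuits with at most $n$ gates. For both classes, $N=n$.

### 4.2 Guards from a Hypothesis Class

A *feature map* $\psi=(\psi_1,\dots,\psi_L)$ consists of functions $\psi_l:\mathcal X\to\{0,1\}^d\times\{-1,0,1\}$. A hypothesis $h\in\mathcal H_d$ and an index $l$ define the guard

$$\sigma\,h(z)=1,\qquad\text{where }(z,\sigma)=\psi_l(S).$$

Thus a feature can pass on the hypothesis's answer, negate it, or switch the guard off. The class $\Phi(\mathcal H,\psi)$ consists of the identity and all trades with these guards.

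The map $\psi$ is fixed before play, and the learner may query it anywhere at any time. One learner must work for all $\psi$, with $N=ndL$.

### 4.3 Slot Rewards

Our lower bounds use simple rewards. Partition the items into $k$ nonempty *slots* $I_1,\dots,I_k$, known to the learner. Given scores $w_t:[n]\to[0,1]$, let

$$f_t(S)=\frac1{k(n+1)}\sum_{i:\,S\cap I_i\ne\emptyset}\Big(n+\max_{a\in S\cap I_i}w_t(a)\Big).$$

This is a weighted coverage function, hence monotone and submodular. A *transversal* contains one item from each slot. Some transversal is optimal in hindsight, so running Hedge (Freund & Schapire, 1997) in each slot gives exact static regret $O(\sqrt{T\log n})$.

A *repair trade* is a trade $a\to b$ with guard "$a'\in S$", where $a'\ne a$ lies in the slot of $a$. Repair trades let us restrict attention to transversals. Write $w_t(S)=\sum_{a\in S}w_t(a)$.

**Lemma 4.1.** *Let Φ contain the repair trades. Let $\mu$ assign nonnegative weights, of total at most $M$, to trades in Φ that exchange two items of the same slot. Let $0<g\le M$, and suppose that*

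$$\sum_\phi\mu(\phi)\big(w_t(\phi(S_t))-w_t(S_t)\big)\ge g$$

*in every round in which $S_t$ is a transversal. Then $\mathcal R^\Phi\ge gT/(8n^6M)$.*

The proof is given in Appendix A.

## 5 EFFICIENT ALGORITHMS FOR GUARDED TRADES

We first turn a predictor into a learner. For each triple $(a,b,l)$ we keep a copy of the predictor, which defines a randomized *rule*. On input $S$, the rule computes $(z,\sigma)=\psi_l(S)$ and the prediction $p$ that its copy would make if $z$ came next. It then applies the conditional trade $a\to b$ with probability $(\sigma^2+\sigma p)/2$. The identity is one further rule.

> **Algorithm 1: Trade-and-Restart**
>
> **Input:** a predictor; a base learner on $\mathcal X$; a parameter $\rho\in(0,1/2]$.
>
> For $t=1,\dots,T$:
> 1. Set $S$ to the base learner's proposal $S^0_t$.
> 2. With probability $\rho$, go to step 3. Otherwise draw a rule from the current Hedge distribution, apply it to $S$, and repeat this step.
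> 3. Play $S_t=S$, observe $f_t$, and pass $f_t$ to the base learner.
> 4. For each $(a,b,l)$, compute $z,\sigma,p$ at $S_t$. Let $\Delta$ be the change in $f_t$ when the conditional trade $a\to b$ is applied to $S_t$. Give the copy the example $z$ with a random label of mean $\sigma\Delta$.
> 5. Update Hedge with gain $(\sigma^2+\sigma p)\Delta/2$ for each $(a,b,l)$, and gain $0$ for the identity.

We cut step 2 off after $\lceil 2\rho^{-1}\ln T\rceil$ repetitions.

**Theorem 5.1.** *Suppose the predictor has regret at most $R_{\mathcal H}$ over $T$ rounds. For any rewards with values in $[0,1]$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal R^{\Phi(\mathcal H,\psi)}\le \tfrac12R_{\mathcal H}+2\rho T+O\big(\sqrt{T\log(nL|\mathcal H_d|)}\big),$$

$$\mathbb E\sum_t f_t(S_t)\ge\mathbb E\sum_t f_t(S_t^0)-O\big(\rho^{-1}\sqrt{T\log(nL)}\big).$$

The proof is in Appendix B. We can also take the members of any finite class Φ as the rules and set $\rho=T^{-1/2}/2$. The same proof then recovers the bound $O(\sqrt{T\log|\Phi|})$ of Cai et al. (2024), in time polynomial in $|\Phi|$. Hence all our classes are statistically easy, and $\Phi^{\rm bun}_r$ is tractable for constant $r$.

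## 6 FROM Φ-REGRET BACK TO ONLINE LEARNING

### 6.1 Hard Streams

We first identify the obstruction to online learning.

An $(R,\gamma,s,\delta)$-*hard stream* for $\mathcal H_d$ is a joint distribution of $h\in\mathcal H_d$ and labeled examples $(z_1,y_1),\dots,(z_R,y_R)$ with two properties for every $r\le R$:

- **Correlation:** $\mathbb E[h(z_r)y_r]\ge\gamma$.
- **Unpredictability:** $|\mathbb E[\Gamma(z_1,y_1,\dots,z_{r-1},y_{r-1},z_r)\,y_r]|\le\delta$ for every $\pm1$-valued circuit $\Gamma$ with at most $s$ gates.

Later examples may reveal earlier labels, and the distribution need not be efficiently samplable.

**Lemma 6.1.** *Let $\delta\le\gamma\le1$ be powers of $1/2$. If $\mathcal H_d$ has no $(R,\gamma,s,\delta)$-hard stream, then for every $T$ it has a predictor of size $\mathrm{poly}(d,T,s,1/\delta)$ with regret at most $2R+4\gamma T$.*

The proof is in Appendix C.1.

### 6.2 Hiding a Tree in Hard Streams

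**Lemma 6.2.** *Suppose there is an efficient learner for $\Phi(\mathcal H,\psi)$-regret on slot rewards. Then there is a constant $A$ with the following property. For every $d$ and every $\gamma\in\{1,\frac12,\frac14,\dots\}$, there are $R\le(4d/\gamma)^A$ and $s,1/\delta\le\mathrm{poly}(d/\gamma)$, with $\delta\le\gamma$ a power of $1/2$, such that $\mathcal H_d$ has no $(R,\gamma,s,\delta)$-hard stream.*

The proof is in Appendix C.2. Rounds are the leaves of a binary tree whose nodes carry random codewords. An action is a forecast of the codewords on the current path.

To each forecast we attach a short *frontier* of nodes whose codewords it does not anticipate. Unless the learner has guessed an unrevealed codeword, the frontier meets the current path. Moving the forecast slightly toward all frontier codewords is then profitable in every round.

The feature map publishes encryptions of these codewords. It exposes each hard stream one example at a time, so unpredictability of the next label is enough for security.

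### 6.3 The Equivalence

**Theorem 6.3.** *For every hypothesis class $\mathcal H$, the following are equivalent in the non-uniform model of Section 3.3.*

*(a) $\mathcal H$ has an efficient predictor.*

*(b) For monotone submodular rewards, one learner with oracle access to $\psi$ is efficient for both exact $\Phi(\mathcal H,\psi)$-regret and $(1-1/e)$-static regret, for every $\psi$.*

*(c) For slot rewards, one learner with oracle access to $\psi$ is efficient for exact $\Phi(\mathcal H,\psi)$-regret, for every $\psi$.*

The proof is in Appendix C.3. The theorem turns every hardness result for non-uniform agnostic online learning into one for Φ-regret. For instance, an efficient predictor for parities distinguishes noisy parity labels from random ones. Parity guards on arbitrary features are therefore intractable if learning parity with noise is hard for circuits.

## 7 LOWER BOUNDS FOR EXPLICIT GUARDS

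We now remove the feature oracle. A *weak pseudorandom function* is a polynomial-time family $W_K:\{0,1\}^\lambda\to\{0,1\}$ with an efficiently samplable key $K$ and the following security property. Polynomially many pairs $(z,W_K(z))$, with independent uniform $z$, cannot be distinguished from uniformly labeled pairs by polynomial-size circuits, except with negligible advantage. The family has *locality* $r$ if each $W_K$ depends on at most $r(\lambda)$ input bits.

Blum et al. (1993) proposed a candidate with logarithmic locality: the parity of one secret set of bits, XORed with the majority of another. Without the locality requirement, such functions follow from one-way functions (Goldreich et al., 1986; Håstad et al., 1999).

**Theorem 7.1.** *The following hold for exact regret, already on slot rewards.*

*(i) Let $r(\lambda)=O(\log\lambda)$ be nondecreasing. If weak pseudorandom functions of locality $r$ exist, there is no efficient learner for $\Phi^{\rm bun}_{r(n)+2}$.*

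*(ii) If one-way functions secure against circuits exist, there is no efficient learner for $\Phi^{\rm cir}$.*

The proof is in Appendix D. If the assumption in (i) holds for every unbounded $r$, then bundle guards are tractable exactly when their size is bounded.

**Remark.** Restrict the actions to transversals and the trades to exchanges within a slot. The problem becomes online linear optimization over the vertices of a product of simplices. Our lower bounds then need no repair trades, and Algorithm 1 stays in this domain if it starts there. Theorem 7.1 and the equivalence of (a) and (c) therefore hold for linear rewards on this domain as well.

## 8 CONCLUSIONS

For trades guarded by hypotheses on arbitrary features, the online learner in the reduction of Gordon et al. (2008) cannot be avoided. In the non-uniform model, efficient exact regret minimization and efficient agnostic online learning are equivalent. Assuming local weak pseudorandom functions, intractability already begins with one trade guarded by one small bundle.

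**Limitations and Future Directions.** The implication from (c) to (a) produces circuits, and we do not know a uniform version. Our lower bounds concern exact regret at polynomial rates. They exclude neither slower rates nor guarantees with a constant $\alpha<1$. Bundle-guarded trades preserve cardinality but need not be monotone maps, so the higher-degree monotone classes raised by Anonymous (2026) are not covered.

## A REPAIR TRADES

*Proof of Lemma 4.1.* Measure gains in $F_t=k(n+1)f_t$. On a transversal, repair trades do nothing, and a trade within a slot changes $F_t$ and $w_t$ equally.

Suppose $S$ is not a transversal. Since $|S|=k$, some slot is empty and some slot contains distinct $a,a'\in S$. For any such pair, removing $a$ loses at most $1$. Adding an item loses nothing, and adding an item of an empty slot gains at least $n$. The $n-1$ repair trades of this pair therefore have total gain at least $n-(n-1)=1$. Repair trades of pairs not contained in $S$ do nothing.

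No trade loses more than $n+1$. Add to $\mu$ a weight of $M(n+2)$ on each of the at most $n^3$ repair trades. The weighted gain is now at least $g$ in transversal rounds, and at least $M(n+2)-M(n+1)\ge g$ in all other rounds.

The total weight is at most $4n^4M$, so some trade has cumulative gain at least $gT/(4n^4M)$. Dividing by $k(n+1)\le2n^2$ proves the claim. □

## B ANALYSIS OF ALGORITHM 1

*Proof of Theorem 5.1.* The cutoff affects the run with probability at most $1/T$, so it changes each expectation by $O(1)$. Carrying out the arithmetic and sampling with polynomially many bits has the same cost. We analyze the algorithm without these modifications.

**Restart identity.** Let $Q_t$ be the Markov kernel that applies one rule drawn from Hedge, and put $G_t=(Q_tf_t)(S_t)-f_t(S_t)$. Given the past, let $\nu_t$ and $\pi_t$ be the laws of $S_t^0$ and $S_t$. Step 2 gives $\pi_t=\rho\nu_t+(1-\rho)\pi_tQ_t$. Integrating $f_t$ yields

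$$\mathbb E f_t(S_t)-\mathbb E f_t(S_t^0)=\frac{1-\rho}{\rho}\,\mathbb E G_t. \tag{2}$$

In particular, $\mathbb EG_t\le2\rho$.

**Comparison with the base learner.** Let $g_{t,u}\in[-1,1]$ be the gain of rule $u$ in step 5. Then $G_t$ is the Hedge average of these gains. Hence, on every run,

$$\sum_tG_t\ge\max_u\sum_tg_{t,u}-O\big(\sqrt{T\log(nL)}\big). \tag{3}$$

Take $u$ to be the identity and apply (2). This proves the second inequality of the theorem.

**Regret.** Fix $u=(a,b,l)$ and $h\in\mathcal H_d$, and use the notation of step 4. The corresponding guarded trade gains

$$\tfrac12\big(\sigma_t^2+\sigma_th(z_t)\big)\Delta_t=g_{t,u}+\tfrac12\big(h(z_t)-p_t\big)y_t+\tfrac12\big(h(z_t)-p_t\big)(\sigma_t\Delta_t-y_t),$$

where $y_t$ is the random label. Sum over $t$, maximize over $(u,h)$, and take expectations.

By (2) and (3), the first term contributes at most $2\rho T+O(\sqrt{T\log(nL)})$. The second contributes at most $R_{\mathcal H}/2$, because the predictor's guarantee holds on every sequence. The third is a bounded martingale difference. By the Azuma–Hoeffding inequality and a union bound, it contributes $O(\sqrt{T\log(nL|\mathcal H_d|)})$. □

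## C THE EQUIVALENCE WITH ONLINE LEARNING

### C.1 Proof of Lemma 6.1

Fix any joint distribution of $h\in\mathcal H_d$ and a labeled sequence $(z_t,y_t)_{t\le T}$. We first construct a predictor for this distribution. It generates auxiliary labels $y'_t$ as it runs.

**Boosting.** Suppose $y'_1,\dots,y'_{t-1}$ are defined, and let $V_t=(z_1,y'_1,\dots,z_{t-1},y'_{t-1},z_t)$. We construct a function $\bar y_t$ of $V_t$, with values in $[-1,1]\cap\delta\mathbb Z$, such that

$$\big|\mathbb E[\Gamma(V_t)(y_t-\bar y_t)]\big|\le\delta \tag{4}$$

for every $\pm1$-valued circuit $\Gamma$ with at most $s$ gates, and also for $\Gamma=\mathrm{sign}(\bar y_t)$.

Start from $\bar y_t=0$. If some such $\Gamma$ violates (4), let $\xi$ be the sign of the expectation. Replace $\bar y_t$ by $\bar y_t+\xi\delta\Gamma$, clipped to $[-1,1]$. This lowers $\mathbb E(y_t-\bar y_t)^2$ by at least $2\delta^2-\delta^2=\delta^2$. The process stops within $\delta^{-2}$ updates, each of which adds $s+O(\log(2/\delta))$ gates.

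**Relabeling.** Predict $\mathrm{sign}(\bar y_t)$. After seeing $y_t$, use fresh coins to draw $y'_t\in\{\pm1\}$ with mean $(y_t-\bar y_t)/2$. Put $\gamma_t=\mathbb E[h(z_t)y'_t]$. Since $(h(z_t)-\mathrm{sign}(\bar y_t))\bar y_t\le0$, inequality (4) gives

$$\mathbb E\big[(h(z_t)-\mathrm{sign}(\bar y_t))y_t\big]\le\mathbb E\big[(h(z_t)-\mathrm{sign}(\bar y_t))(y_t-\bar y_t)\big]\le2\gamma_t+\delta .$$

It also gives $|\mathbb E[\Gamma(V_t)y'_t]|\le\delta$ for every circuit with at most $s$ gates.

If $R$ indices had $\gamma_t\ge\gamma$, the pairs $(z_t,y_t')$ at those indices would form a hard stream with $h$. Thus fewer than $R$ do, and the expected regret against $h$ is at most $2R+3\gamma T$. Fixing the coins gives a deterministic $\pm1$-valued predictor with this guarantee. Its size is at most some $s'=\mathrm{poly}(d,T,s,1/\delta)$ that does not depend on the distribution.

**Minimax.** Consider the finite zero-sum game between $\pm1$-valued predictors of size at most $s'$ and pairs consisting of a hypothesis and a sequence. By the minimax theorem, some distribution over predictors has expected regret at most $2R+3\gamma T$ against every pair.

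Draw $m$ predictors from this distribution and average their outputs. On a fixed sequence, the payoff $\sum_tp_ty_t$ of the average falls more than $\gamma T$ below its mean with probability at most $\exp(-m\gamma^2/2)$. There are $2^{(d+1)T}$ sequences. For a power of two $m=O(dT/\gamma^2)$, some draw therefore has regret at most $2R+4\gamma T$ on all of them. □

### C.2 Proof of Lemma 6.2

**Parameters.** Let $C,c$ be the learner's constants. Constants hidden in $O(\cdot)$ may depend on them, but not on the large integer $A$ chosen below. Set

$$D=A\lceil\log_2(2d/\gamma)\rceil,\qquad R=T=2^D,\qquad\tau=\frac{\gamma}{10(D+1)},\qquad\lambda=\frac{D^2}{\tau^2}.$$

Let $\delta$ be the largest power of $1/2$ that is at most $1/(8T\lambda^2)$. We fix $s=2^{O(D)}$ below. These parameters have the sizes claimed in the lemma. Moreover, $D\ge A$, $d/\gamma\le2^{D/A}$, and $\lambda\tau^2=D^2$.

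Suppose, for a contradiction, that an $(R,\gamma,s,\delta)$-hard stream exists.

**Tree and rewards.** Nodes are binary strings of length at most $D$. The leaves, in lexicographic order, are the rounds. A node is *active* in round $t$ if it is a prefix of leaf $t$. Let $t(v)$ be the first round in which $v$ is active.

Give each non-root node an independent uniform codeword $c_v\in\{\pm1\}^\lambda$. Let $\theta_{t,j}$ be the codeword of the active node at depth $j$.

There is one slot for each $(j,q)\in[D]\times[\lambda]$. Its items are the grid points $p\in\{-1,-1+\tau,\dots,1\}$, and item $p$ has score $1-(p-\theta_{t,j,q})^2/4$. We identify a transversal with a forecast $x=(x_1,\dots,x_D)$, where $x_j\in[-1,1]^\lambda$.

For $\xi\in\{\pm1\}$, moving $x_{j,q}$ by $\xi\tau$ changes the score by

$$\frac\tau2\Big(\xi(\theta_{t,j,q}-x_{j,q})-\frac\tau2\Big). \tag{5}$$

If the move would leave the grid, (5) is negative. It is then a lower bound on the gain from doing nothing.

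**Frontiers.** A forecast $x$ *recognizes* a node $v$ of depth $j\ge1$ if $\langle x_j,c_v\rangle>\tau$. Define its *frontier* by walking from the root. At a non-leaf node $u$:

1. If $x$ recognizes $u1$, move to $u1$.
2. Otherwise add $u1$ to the frontier. If $x$ recognizes $u0$, move to $u0$.
3. If neither child is recognized, add $u0$ as well and stop.

The walk also stops at a leaf. The frontier has at most $D+1$ nodes, none of them recognized. It has at most one node of each *type* $(j,\beta)$, meaning depth $j$ and last bit $\beta$.

**Claim.** *If $x$ recognizes only nodes with $t(v)<t$, its frontier contains a node active in round $t$.*

To see this, let $u$ be the last active node on the walk. It is not a leaf, because the active leaf has $t(v)=t$ and is not recognized. By the choice of $u$, the walk does not move to its active child. If that child is $u1$, it enters the frontier. If it is $u0$, then $t(u1)>t$, so $u1$ is not recognized, and $u0$ enters the frontier. This proves the claim.

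**Encryption.** For each type $(j,\beta)$ and each $(q,i)\in[\lambda]^2$, draw an independent copy of the hard stream, with hypothesis $h_{j\beta qi}$. Assign its $r$-th example to the $r$-th node of that type in lexicographic order.

A node $v$ of type $(j,\beta)$ thus receives examples $(z_{vqi},y_{vqi})$. Its *ciphertext* consists of the pairs $(z_{vqi},\sigma_{vqi})$, where $\sigma_{vqi}=y_{vqi}c_{v,q}$. Define

$$\hat c_{v,q}=\frac1\lambda\sum_{i=1}^\lambda\sigma_{vqi}\,h_{j\beta qi}(z_{vqi}).$$

Then $\hat c_{v,q}c_{v,q}$ is an average of $\lambda$ independent signs. Their common mean $\gamma_v\in[\gamma,1]$ does not depend on $q$.

**Features.** There is one feature for each $(j,\beta,q,i,\xi)$ with $\xi\in\{\pm1\}$. If $S$ is a transversal whose frontier contains a node $v$ of type $(j,\beta)$, the feature equals $(z_{vqi},\xi\sigma_{vqi})$. Otherwise it equals $(0^d,0)$.

To obtain the repair trades, fix $h_0\in\mathcal H_d$ and add the feature $(0^d,h_0(0^d)\mathbf 1[a'\in S])$ for each item $a'$.

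The rewards and $\psi$ are now fixed before play. We have $n,L\le(2D/\gamma)^{O(1)}$, so the learner has size $2^{O(D)}$.

**Security.** We show that the learner is unlikely to recognize a node early. Count as round $t$ all computation between the release of $f_{t-1}$ and the play of $S_t$. Assume that the learner queries $\psi$ at $S_t$ in that round.

Consider a *shadow run*, in which round-$t$ feature queries are answered by treating all nodes with $t(v)\ge t$ as unrecognized. Let $E_v$ be the event that, in the shadow run, some forecast queried in a round $t\le t(v)$ recognizes $v$. If no $E_v$ occurs, induction over the queries shows that the shadow run and the real run coincide.

Fix $v$, and suppose it is the $r$-th node of its type. Through round $t(v)$ of the shadow run, the available rewards and the recognition tests use only codewords $c_u$ with $t(u)<t(v)$. The parent of every frontier node is either the root or such a node $u$. By contrast, any later node of the same type as $v$ has a non-root parent that first becomes active after $t(v)$. Its ciphertext is therefore not used. This has two consequences for these rounds:

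- The run uses only the first $r$ examples of each of the $\lambda^2$ streams serving $v$.
- The run depends on $c_v$ only through the signs $\sigma_{vqi}$.

Replace the labels $y_{vqi}$ by independent uniform signs, one stream at a time. To analyze one replacement, fix all codewords, the learner's coins, and the data of all other streams. These are independent of the stream in question.

The indicator of $E_v$ is now a function of that stream's prefix $V=(z_1,y_1,\dots,z_r)$ and its label $y_r$. It is computed by a circuit of size $2^{O(D)}$ that simulates the shadow run with the fixed data hard-wired. Choose $s=2^{O(D)}$ to bound this size.

Write the indicator as $(1+\Gamma_{y_r}(V))/2$, with $\pm1$-valued circuits $\Gamma_{+1},\Gamma_{-1}$. The replacement changes its expectation by

$$\tfrac14\big|\mathbb E\big[(\Gamma_{+1}(V)-\Gamma_{-1}(V))y_r\big]\big|\le\delta .$$

After all replacements, the queries through round $t(v)$ are independent of $c_v$. By Hoeffding's inequality, each recognizes $v$ with probability at most $\exp(-\lambda\tau^2/2)$. Summing over fewer than $2T$ nodes gives

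$$\Pr\Big[\bigcup_vE_v\Big]\le2T\lambda^2\delta+2^{O(D)}\exp(-D^2/2).$$

The first term is at most $1/4$. Hoeffding's inequality also shows that, except with probability $2^{O(D)}\exp(-D^2/2)$,

$$\langle c_u,c_v\rangle\ge-\tau\ \text{ for all }u\ne v,\qquad|\hat c_{v,q}-\gamma_vc_{v,q}|\le\tau\ \text{ for all }v,q. \tag{6}$$

For large $A$, with probability at least $1/2$, (6) holds and no $E_v$ occurs. We work on this event.

**Regret.** For each feature $(j,\beta,q,i,\xi)$, consider all trades $p\to p+\xi\tau$ within slot $(j,q)$, guarded by that feature and $h_{j\beta qi}$. Give each of them weight $\lambda^{-2}$. The total weight is at most $M=4n$.

Suppose the learner plays a transversal $x$ in round $t$. For each frontier node $v$ and each $(q,i)$, the guard holds for exactly one direction, namely $\xi=\sigma_{vqi}h_{j\beta qi}(z_{vqi})$. By (5), the weighted gain is at least

$$\frac\tau2\sum_{v\in\text{frontier}}\Big(\big\langle\hat c_v,\theta_{t,|v|}-x_{|v|}\big\rangle-\frac\tau2\Big).$$

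Frontier nodes satisfy $\langle c_v,x_{|v|}\rangle\le\tau$. Together with (6), this gives

$$\langle\hat c_v,\theta_{t,|v|}-x_{|v|}\rangle\ \ge\ \gamma_v\langle c_v,\theta_{t,|v|}-x_{|v|}\rangle-2\tau\ \ge\ \gamma\,\mathbf 1[v\text{ active}]-4\tau .$$

By the claim, some frontier node is active. The weighted gain is therefore at least $\frac\tau2(\gamma-5\tau(D+1))=\tau\gamma/4$.

Apply Lemma 4.1 and use that regret is always nonnegative. Averaging the learner's guarantee over our random instance, we obtain

$$\frac{\tau\gamma T}{256\,n^7}\le\mathbb E\,\mathcal R^{\Phi(\mathcal H,\psi)}\le(2ndL)^CT^{1-c}.$$

Hence $2^{cD}\le(2dD/\gamma)^{O(1)}\le(2D)^{O(1)}2^{O(D/A)}$. Since $D\ge A$, this is false for a sufficiently large constant $A$. □

### C.3 Proof of Theorem 6.3

For (a)⇒(b), apply Theorem 5.1 with $\rho=T^{-1/4}/2$. As the base learner, use the algorithm of Streeter & Golovin (2008), padding its sets to size $k$.

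Slot rewards are monotone and submodular, so (b)⇒(c).

For (c)⇒(a), take $A$ from Lemma 6.2. Given $d$ and $T$, let $\gamma$ be the largest power of $1/2$ that is at most $T^{-1/(A+1)}$. Lemmas 6.2 and 6.1 give a predictor of size $\mathrm{poly}(d,T)$ with regret at most

$$2(4d/\gamma)^A+4\gamma T\le\big(2(8d)^A+4\big)\,T^{1-1/(A+1)}. \qquad\square$$

## D PROOF OF THEOREM 7.1

Let $W$ be a weak pseudorandom function, of locality $r$ in part (i). Suppose an efficient learner exists, with constants $C,c$. Fix an integer $D>(2C+17)/c$.

Let $\lambda$ be large, and let $B$ be a fixed power of $\lambda$, chosen at the end. The horizon is $T=B^D$, which is polynomial in $\lambda$.

**Tree.** Nodes are strings over $[B]$ of length at most $D$. The leaves in lexicographic order are the rounds, and $t(v)$ is again the first round below $v$.

Nodes at depth one receive independent uniform codewords in $\{0,1\}^\lambda$. For $2\le j\le D$, $m\in[B]$ and $q\in[\lambda]$, draw independent keys $K_{jmq}$. For each node $u$ of depth $j-1$, set

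$$c_{um,q}=W_{K_{jmq}}(c_u).$$

The table of all codewords is computationally indistinguishable from a uniform table. Indeed, replace the outputs of the keys by independent uniform bits, one key at a time, in order of depth. At each step the inputs to the current key are already independent and uniform. The rest of the table can be generated efficiently from these input–output pairs. A distinguisher for any of these polynomially many steps would break $W$.

**Rewards.** Each level $j\in[D]$ has a *pointer slot* with items $m\in[B]$. It also has $B$ *entries*, each made of $\lambda$ slots with items $0$ and $1$. A transversal thus specifies, at each level, a pointer and $B$ strings of length $\lambda$. There are $n=DB(1+2\lambda)$ items.

Set

$$\omega_D=1,\qquad\omega_{j-1}=112D^2\lambda\,\omega_j^2,\qquad\kappa_j=\frac1{4D\omega_j}.$$

These numbers do not depend on $B$. Since $D$ is constant, each $\omega_j$ and $1/\kappa_j$ is polynomial in $\lambda$.

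In the round $(i_1,\dots,i_D)$, write $v_j=(i_1,\dots,i_j)$ and assign *raw scores* at level $j$ as follows.

- Pointer $m$ scores $m$ if $m\le i_j$, and $i_j-\kappa_j(m-i_j)$ otherwise.
- Bit $q$ of entry $m$ scores $1$ if $m\le i_j$ and the bit equals $c_{v_{j-1}m,q}$. Otherwise it scores $0$.

Adding $B$ and dividing by $2B$ gives scores in $[0,1]$.

The rewards before round $t$ involve only codewords with $t(v)<t$. Call a run *good* if no transversal played in any round $t$ has its entry $(j,m)$ equal to $c_{v_{j-1}m}$ when $t(v_{j-1}m)\ge t$.

With a uniform table, a run fails to be good with probability at most $TDB\,2^{-\lambda}$. Given the table, a polynomial-size circuit can simulate the run and test this event. Hence the actual run is good with probability at least $1/2$ for large $\lambda$.

**Trades.** Consider a transversal whose level-$j$ pointer is $m$. For $j\ge2$, let $z$ be the entry selected by its level-$(j-1)$ pointer. Call $q$ a *mismatch* if bit $q$ of entry $(j,m)$ differs from $W_{K_{jmq}}(z)$. For $j=1$, compare with $c_{m,q}$ instead.

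We use the following weighted trades at level $j$.

- **Advance**, with weight $1$: move the pointer to $m+1$, if $m<B$.
- **Fix**, with weight $4/\kappa_j$ for each $q$: if $q$ is a mismatch, flip bit $q$ of entry $(j,m)$.
- **Retreat**, with weight $2/\kappa_j$ for each $q$: if $q$ is a mismatch and $m>1$, move the pointer to $m-1$.

To express Fix and Retreat as guarded trades, split into cases according to the two pointers and the current value of the bit. Each case is one trade with a guard of circuit size $\mathrm{poly}(\lambda)$.

In part (i), split further according to the at most $r(\lambda)$ bits of $z$ that the key reads. Each case is now a trade with a bundle guard. Apart from the item being traded, the bundle has at most $r(\lambda)+2\le r(n)+2$ items.

The cases are mutually exclusive on transversals. Giving each case the stated weight therefore reproduces the weighted gain of the three moves.

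**Gain at one level.** Fix a round of a good run in which a transversal is played. Let $Y_j$ be the weighted raw gain at level $j$. Each of our trades changes the raw score by at most $1$, so in all cases

$$Y_j\ge-1-6\lambda/\kappa_j\ge-7\lambda/\kappa_j. \tag{7}$$

Call level $j$ *correct* if its pointer is $i_j$ and the selected entry is $c_{v_j}$. Suppose $j=1$ or level $j-1$ is correct. The mismatches are then exactly the positions where entry $(j,m)$ differs from $c_{v_{j-1}m}$.

Each mismatch contributes at least $2$ to $Y_j$. If $m\le i_j$, Fix gains $1$ and Retreat loses at most $1$, for a weighted total of at least $2/\kappa_j$. If $m>i_j$, Fix gains $0$ and Retreat gains $\kappa_j$, for a weighted total of $2$.

Advance gains $1$ if $m<i_j$, and at least $-\kappa_j$ otherwise. Thus $Y_j\ge-\kappa_j$.

If level $j$ is not correct, then in fact $Y_j\ge1$. For $m<i_j$, this follows from Advance. For $m=i_j$, there is a mismatch by definition. For $m>i_j$, there is a mismatch because the run is good.

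**Combining the levels.** Level $D$ is not correct, because $t(v_D)=t$ and the run is good. Let $J$ be the first level that is not correct. For $j>J$,

$$7\lambda\omega_j/\kappa_j=28D\lambda\omega_j^2=\frac{\omega_{j-1}}{4D}\le\frac{\omega_J}{4D}.$$

Multiply the weights at level $j$ by $\omega_j$. Using (7) for $j>J$, we obtain

$$\sum_j\omega_jY_j\ \ge\ -\sum_{j<J}\omega_j\kappa_j+\omega_J-\frac{\omega_J}4\ \ge\ \frac{3\omega_J}4-\frac14\ \ge\ \frac12 .$$

After rescaling the scores, the weighted gain is at least $g=1/(4B)$.

**Regret.** The total weight is at most $B^2\,\mathrm{poly}(\lambda)$, where the polynomial does not depend on $B$. In part (i), this uses $2^{r(\lambda)}=\mathrm{poly}(\lambda)$.

Choose $B$ to be a sufficiently large power of $\lambda$. Then the total weight is at most $M=B^3$, we have $n\le B^2$, and the circuit guards have at most $B\le n$ gates. Both classes contain the repair trades. Since good runs have probability at least $1/2$, Lemma 4.1 gives

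$$\frac{T}{64B^{16}}\le\mathbb E\,\mathcal R^\Phi\le(2n)^CT^{1-c}\le2^CB^{2C-cD}\,T\le\frac{2^C\,T}{B^{17}} .$$

This is impossible for large $\lambda$. □
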